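# TAYLOR SERIES TRANSFORMATION KERNEL DENSITY ESTIMATORS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

Hössjer and Ruppert (1994) gave a pointwise asymptotic expansion for a kernel density estimator applied to data transformed by an $m$-term Taylor polynomial of a pilot distribution function. We give a short, self-contained proof for all finite $m$ under their conditions, with fractional smoothness of the kernel understood in the Hölder sense. The proof uses a recursion for kernel moments and never inverts the transformation. It yields the published theorem for $m=1,2$, and for $m\ge3$ when the two bandwidths have the same order. For $m\ge 3$ and a pilot bandwidth of larger order, the published remainder bound can be false. We give a counterexample and identify the missing non-random term. With this term included, the published bound holds for all bandwidths allowed by the theorem.

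KEYWORDS: Bias reduction, chaining, kernel moments, pilot estimate, transformation of data.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$, and let

$$\hat f_1(x)=(nh_1)^{-1}\sum_{i=1}^n K\Big(\frac{x-X_i}{h_1}\Big)$$

be the kernel density estimator based on a symmetric probability density $K$. For smooth $f$ its bias is $O(h_1^2)$. Ruppert and Cline (1994) lowered this order without producing negative estimates. They map the data through the distribution function $\hat F_1$ of $\hat f_1$, smooth with a second bandwidth $h_2$, and map the result back. Hössjer and Ruppert (1995) obtained an asymptotic expansion for this transformation kernel density estimator and its iterates.

Hössjer and Ruppert (1994), henceforth HR, replace $\hat F_1$ by the polynomial

$$g(x')=\sum_{j=1}^m \hat f_1^{(j-1)}(x)\frac{(x'-x)^j}{j!}. \tag{1.1}$$

As $g$ need not be monotone, observations far from $x$ are discarded. The estimator is

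$$\hat f_{2m}(x)=\frac{g'(x)}{nh_2}\sum_{i=1}^n K\Big(\frac{g(x)-g(X_i)}{h_2}\Big)\mathbf 1\Big\{|X_i-x|\le \frac{2h_2}{g'(x)}\Big\} \tag{1.2}$$

if $g'(x)>0$, and zero otherwise. Theorem 1 of HR gives its leading bias and stochastic terms.

The only earlier proof known to us is that of HR, which adapts the method of Ruppert and Cline. It places $g$ in a class of polynomials depending on $n$, inverts each member locally, and expands the density of the transformed data uniformly over the class. This requires explicit derivatives of that density, the fourth of which has twelve terms, and uniform bounds on their increments. The values of $m$ are handled in groups, with $m\ge6$ outlined. The uniform stochastic bound is deferred to a report (Hössjer and Ruppert, 1993), which according to HR relies on Bickel and Wichura (1971).

Our proof starts from the identities $\int K(G)G^kG'=\int v^kK(v)\,dv$, where $G$ is a rescaled version of $g$. They are used in two ways:

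- The case $k=0$ expresses the error through the difference between $f/f(x)$ and $g'/g'(x)$. Only $f$ itself then needs a Taylor expansion.
- The cases $k\ge1$ give a recursion for the weights in that expansion. The same recursion serves for every $m$.

The class of transformations, the inverses, the transformed density and the uniform Taylor remainders are therefore not needed. The stochastic bound is proved directly, and no result from the papers cited is assumed.

Several ingredients are familiar. Comparing $f$ with the pilot through a ratio is the idea behind the multiplicative correction of Jones, Linton and Nielsen (1995), whose similarity to transformation methods is discussed by Jones and Signorini (1997). Krieger and Pickands (1981) and Abramson (1982) used tightness to replace an estimated bandwidth by its limit. See van der Vaart and Wellner (2007) for the general principle and the decomposition underlying (3.10) below. Our Lemma A.2 is a result of this type, proved by Kolmogorov's chaining method.

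Section 2 lists the assumptions. Section 3 contains the theorem, remarks on its relation to the published statement, and the proof. Two standard estimates are proved in the appendix.

## 2. REGULARITY CONDITIONS AND NOTATION

Fix $x$ and an integer $m\ge1$. Put $r=2$ if $m\le2$ and $r=4$ if $m\ge3$. We assume:

**(A1)** The observations are i.i.d. with density $f$, where $f(x)>0$ and $f$ is $r$ times differentiable at $x$.

**(A2)** $K$ is a symmetric probability density vanishing outside $[-1,1]$. It has $m-1$ continuous derivatives on $\mathbb R$, and $|K(u)-K(v)|\le C_K|u-v|^\varepsilon$ for some $C_K<\infty$ and $0<\varepsilon\le1$.

**(A3)** The bandwidths are non-random, with $h_1\to0$, $h_2=O(h_1)$ and $nh_2\to\infty$.

These follow from the conditions of HR. They require differentiability of $f$ in a neighbourhood of $x$, and of higher order when $m\ge6$. They also require $m-1+\varepsilon$ derivatives of $K$, which we understand in the usual, uniform Hölder sense. This convention matters only for $m=1$, since otherwise $K$ is Lipschitz.

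As in HR, let $\mu_k=\int v^kK(v)\,dv$, $\alpha=h_2/(f(x)h_1)$, $K_\alpha(t)=K(t/\alpha)/\alpha$, and

$$W_n(x;L,h)=(nh)^{-1/2}\sum_{i=1}^n\Big\{L\Big(\frac{x-X_i}{h}\Big)-EL\Big(\frac{x-X_i}{h}\Big)\Big\}.$$

Note that $\mu_k=0$ for odd $k$. We write $s=(nh_2)^{-1/2}$ and

$$p_k=f^{(k)}(x)\quad(0\le k\le r),\qquad a_k=\hat f_1^{(k)}(x)\quad(0\le k<m),$$

with $p_k=0$ for $k>r$ and $a_k=0$ for $k\ge m$. Finally, define the non-random numbers

$$\bar a_k=Ea_k,\qquad d_k=p_k-\frac{p_0\bar a_k}{\bar a_0},\qquad 
\beta_n=\frac{\mu_2}{2}\Big(\frac{d_2}{\bar a_0^2}-\frac{3\bar a_1d_1}{\bar a_0^3}\Big). \tag{2.1}$$

## 3. THE MAIN RESULT

**THEOREM 1.** *Under (A1)–(A3),*

$$\hat f_{2m}(x)=f(x)+b(x;h_1,h_2)+(nh_1)^{-1/2}W_n(x;\tilde K,h_1)+R(x), \tag{3.1}$$

*where*

$$b(x;h_1,h_2)=\begin{cases}
\dfrac{\mu_2}{2}\dfrac{p_2}{p_0^2}h_2^2, & m=1,2,\\[2mm]
\tilde b(x)h_1^2h_2^2+\dfrac{\mu_4}{24}\Big(\dfrac{p_4}{p_0^4}-\dfrac{10p_1p_3}{p_0^5}\Big)h_2^4, & m=3,\\[2mm]
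\tilde b(x)h_1^2h_2^2+\dfrac{\mu_4}{24}\dfrac{p_4}{p_0^4}h_2^4, & m=4,\\[2mm]
\tilde b(x)h_1^2h_2^2, & m\ge5,
\end{cases} \tag{3.2}$$

$$\tilde b(x)=\frac{\mu_2^2}{4}\Big(\frac{p_2^2}{p_0^3}+\frac{3p_1p_3}{p_0^3}-\frac{3p_1^2p_2}{p_0^4}-\frac{p_4}{p_0^2}\Big), \tag{3.3}$$

$$\tilde K=K_\alpha-\sum_{j=1}^{\lfloor (m-1)/2\rfloor}\frac{\alpha^{2j}\mu_{2j}}{(2j)!}K^{(2j)}, \tag{3.4}$$

*and*

$$R(x)=\begin{cases}o_p(h_2^2+s), & m=1,2,\\ \delta_nh_2^2+o_p(h_2^4+s), & m\ge3.\end{cases} \tag{3.5}$$

*Here, for $m\ge3$,*

$$\delta_n:=\beta_n-\tilde b(x)h_1^2=o(h_1^2). \tag{3.6}$$

Three remarks precede the proof.

*Remark 1.* Formulas (3.1)–(3.4) and the first line of (3.5) are those of HR. For $m\ge3$ they state

$$R(x)=o_p(h_2^4+s). \tag{3.7}$$

By (3.5), this holds **if and only if** $\delta_nh_2^2=o(h_2^4+s)$. Theorem 1 therefore gives the published conclusion in every case where it is true. By (3.6), these cases include $h_1=O(h_2)$, and more generally $h_1^2h_2^2=O(h_2^4+s)$. For all bandwidths satisfying (A3), we have $R(x)=o_p(h_1^2h_2^2+s)$.

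*Remark 2.* The bound (3.7) can fail under the conditions of HR, which expressly allow $h_2=o(h_1)$. Take any $m\ge3$, $x=0$, and a density equal to $1+t^2$ for $t$ near $0$. For small $h_1$ we have $\bar a_0=1+\mu_2h_1^2$, $\bar a_1=0$ and $\bar a_2=2$. Hence

$$\beta_n=\frac{\mu_2^2h_1^2}{(1+\mu_2h_1^2)^3},\qquad \tilde b(0)=\mu_2^2,\qquad \delta_n\sim-3\mu_2^3h_1^4 .$$

With $h_1=n^{-1/36}$ and $h_2=n^{-1/9}$, (3.5) gives $n^{1/3}R(0)\to-3\mu_2^3\neq0$ in probability, whereas (3.7) asserts $R(0)=o_p(n^{-4/9})$. The discrepancy arises between formulas (3.19) and (3.20) of HR, where an error $o(h_1^2)h_2^2$ is counted as $o(h_2^4)$.

*Remark 3.* HR also express $\tilde b$ in terms of the distribution function $F$ of $f$. Applying $d/du=f(x)^{-1}d/dx$ three times to $f'$, where $u=F(x)$, shows that (3.3) equals

$$-(\mu_2/2)^2f(x)\,(f'\circ F^{-1})^{(3)}(F(x)).$$

The function differentiated here must be $f'\circ F^{-1}$ rather than $f\circ F^{-1}$.

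*Proof of Theorem 1.* Write $h=h_2$ and $\xi_k=h^k(a_k-\bar a_k)$. Lemma A.1 supplies the usual facts about the pilot:

$$\xi_k=O_p(s),\qquad \bar a_k\to p_k\ \ (k<m,\ k\le r),\qquad h^k\bar a_k=o(h^r)\ \ (k>r).$$

**Step 1: Rescaling.** Put $U_i=(X_i-x)/h$, $G(u)=g(x+hu)/h$ and $I=[-3/p_0,3/p_0]$. Uniformly on $I$,

$$G'(u)=\sum_{k<m}\frac{h^ka_k}{k!}u^k=\bar a_0+\bar a_1hu+\tfrac12\bar a_2h^2u^2+O_p(h^3+s), \tag{3.8}$$

and the coefficients of $G$ tend in probability to those of $p_0u$. We may thus work on the event that $|G'-p_0|<p_0/4$ throughout $I$, whose probability tends to one.

On this event $G$ increases on $I$, and the window $|u|\le2/a_0$ in (1.2) lies inside $I$. For $u\in I$ with $|u|\ge2/a_0$ we have $|G(u)|\ge(3p_0/4)(2/a_0)>6/5$, so $K(G(u))=0$. The indicator in (1.2) can therefore be replaced by $\mathbf 1\{U_i\in I\}$. Also $G(I)\supset[-1,1]$, and the substitution $v=G(u)$ gives

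$$\int_IK(G(u))\,G(u)^k\,G'(u)\,du=\mu_k,\qquad k\ge0. \tag{3.9}$$

Define the centred process

$$Z_n(\phi)=s\sum_{i=1}^n\phi(U_i)\mathbf 1\{U_i\in I\}-s^{-1}\int_I\phi(u)f(x+hu)\,du .$$

Since $K$ is symmetric, (1.2) becomes

$$\hat f_{2m}(x)=S+a_0sZ_n(K\circ G),\qquad S=a_0\int_IK(G(u))f(x+hu)\,du. \tag{3.10}$$

Let $\phi_0(u)=K(p_0u)$. The variance of $Z_n(\phi_0)$ is bounded, and $Z_n(K\circ G)=Z_n(\phi_0)+o_p(1)$ by Lemma A.2. Hence

$$a_0sZ_n(K\circ G)=p_0sZ_n(\phi_0)+o_p(s)=(nh_1)^{-1/2}W_n(x;K_\alpha,h_1)+o_p(s). \tag{3.11}$$

**Step 2: The moment recursion.** Let $M_k=a_0\int_IK(G(u))u^k\,du$, which is $O_p(1)$. From (3.8) and $G(0)=0$,

$$G(u)^kG'(u)=\bar a_0^{k+1}\Big\{u^k+\frac{(k+2)\bar a_1}{2\bar a_0}hu^{k+1}+c_kh^2u^{k+2}\Big\}+O_p(h^3+s)$$

uniformly on $I$, for some $c_k=O(1)$ not depending on $u$. Insert this in (3.9) and use $a_0=\bar a_0+O_p(s)$ to obtain

$$M_k=\frac{\mu_k}{\bar a_0^k}-\frac{(k+2)\bar a_1}{2\bar a_0}hM_{k+1}-c_kh^2M_{k+2}+O_p(h^3+s).$$

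For odd $k$ this shows that $M_k=O_p(h+s)$. Using the recursion again, first for even $k$ and then for odd $k$, we get

$$M_k=\begin{cases}\mu_k\bar a_0^{-k}+O_p(h^2+s), & k\text{ even},\\[1mm]
-\frac12(k+2)\mu_{k+1}\bar a_1\bar a_0^{-k-2}\,h+O_p(h^3+s), & k\text{ odd}.\end{cases} \tag{3.12}$$

**Step 3: The stochastic term.** By (3.9) with $k=0$ and Taylor's formula for $f$,

$$S-p_0=\int_IK(G(u))\{a_0f(x+hu)-p_0G'(u)\}\,du=\sum_{k\ge1}\frac{h^k}{k!}\Big(p_k-\frac{p_0a_k}{a_0}\Big)M_k+o_p(h^r).$$

The sum is finite. For $k\ge1$ we have $h^k\bar a_k\to0$, so

$$h^k\Big(p_k-\frac{p_0a_k}{a_0}\Big)=h^kd_k-\frac{p_0}{a_0}\Big(\xi_k-\frac{h^k\bar a_k}{\bar a_0}\xi_0\Big)=h^kd_k-\xi_k+o_p(s).$$

Moreover $h^kd_k=o(h^r)$ for $k>r$, and $M_k=\mu_kp_0^{-k}+o_p(1)$ by (3.12). Consequently

$$S=p_0+B-\sum_{k=1}^{m-1}\frac{\mu_k\xi_k}{k!\,p_0^k}+o_p(h^r+s),\qquad B=\sum_{k=1}^r\frac{h^kd_kM_k}{k!}.$$

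By (A.1), $\xi_k/p_0^k=\alpha^k(nh_1)^{-1/2}W_n(x;K^{(k)},h_1)$. Together with (3.10) and (3.11), this yields

$$\hat f_{2m}(x)=f(x)+B+(nh_1)^{-1/2}W_n(x;\tilde K,h_1)+o_p(h^r+s). \tag{3.13}$$

**Step 4: The bias.** It remains to insert (3.12) in $B$. For $1\le k\le r$, the definition of $d_k$ gives

$$d_k\to0\ \text{ if }k<m,\qquad d_k=p_k\ \text{ if }k\ge m. \tag{3.14}$$

If $m\le2$, then $B=\beta_nh^2+o_p(h^2+s)$. Here $d_2=p_2$ and $\bar a_1d_1\to0$ (recall that $\bar a_1=0$ if $m=1$). Thus $\beta_n\to\mu_2p_2/(2p_0^2)$, as required.

If $m\ge3$, then $d_1,d_2\to0$, and so

$$B=\beta_nh^2+\frac{\mu_4}{24}\Big(\frac{d_4}{p_0^4}-\frac{10p_1d_3}{p_0^5}\Big)h^4+o_p(h^4+s).$$

By (3.14), the coefficient of $h^4$ converges to the one given in (3.2), whether $m=3$, $m=4$ or $m\ge5$. With (3.13), this proves (3.5).

Finally, for $m\ge3$, (A.2) gives $\bar a_k=p_k+\frac12\mu_2p_{k+2}h_1^2+o(h_1^2)$ for $k\le2$. Hence

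$$d_k=\frac{\mu_2h_1^2}{2p_0}(p_kp_2-p_0p_{k+2})+o(h_1^2),\qquad k=1,2,$$

and

$$\beta_n=\frac{\mu_2^2h_1^2}{4}\Big(\frac{p_2^2-p_0p_4}{p_0^3}-\frac{3p_1(p_1p_2-p_0p_3)}{p_0^4}\Big)+o(h_1^2)=\tilde b(x)h_1^2+o(h_1^2).$$

This is (3.6). □

## APPENDIX

Conditions (A1)–(A3) remain in force, and $h$, $\xi_k$, $U_i$, $I$ and $Z_n$ are as defined in Section 3.

**LEMMA A.1.** *For $0\le k<m$,*

$$\xi_k=(h/h_1)^k(nh_1)^{-1/2}W_n(x;K^{(k)},h_1)=O_p(s), \tag{A.1}$$

$$\bar a_k=\sum_{j=0}^{r-k}\frac{\mu_jp_{k+j}}{j!}h_1^j+o(h_1^{r-k}), \tag{A.2}$$

*where an empty sum is zero. In particular, $h^k\bar a_k=o(h^r)$ for $k>r$.*

*Proof.* Differentiating $\hat f_1$ gives the identity in (A.1). The bound follows from $h=O(h_1)$ and

$$\operatorname{Var}W_n(x;K^{(k)},h_1)\le\int K^{(k)}(v)^2f(x-h_1v)\,dv=O(1).$$

Next write $f(x+t)=P(t)+o(|t|^r)$ with $P(t)=\sum_{j\le r}p_jt^j/j!$. Integrating the polynomial part by parts $k$ times, we find

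$$\bar a_k=h_1^{-k}\int K^{(k)}(v)f(x-h_1v)\,dv=\int K(v)P^{(k)}(-h_1v)\,dv+o(h_1^{r-k}).$$

This is (A.2), as the odd moments of $K$ vanish. The last assertion follows from $h=O(h_1)$. □

**LEMMA A.2.** *For $\theta\in\mathbb R^m$ put $\phi_\theta(u)=K(p_0u+\theta_1u+\dots+\theta_mu^m)$. If $\hat\theta\to0$ in probability, with arbitrary dependence on the sample, then $Z_n(\phi_{\hat\theta})-Z_n(\phi_0)=o_p(1)$.*

*Proof.* Let $\|\cdot\|$ be the supremum norm on $I$ and $|\cdot|$ the maximum norm on $\mathbb R^m$. By (A2), $\|\phi_\theta-\phi_{\theta'}\|\le C_1|\theta-\theta'|^\varepsilon$. For large $n$ we have $s\le1$ and $\int_If(x+hu)\,du\le C_2$. All constants are independent of $n$.

Let $\psi$ be non-random with $\|\psi\|\le1$, and put $Y=s\psi(U_1)\mathbf 1\{U_1\in I\}$. Then $|Y|\le1$ and $EY^2\le C_2/n$, so

$$Ee^Y\le1+EY+EY^2\le e^{EY+C_2/n}.$$

By independence, $Ee^{Z_n(\psi)}\le e^{C_2}$, and likewise for $-\psi$. For any $N$ such functions, Jensen's inequality gives

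$$E\max_{i\le N}|Z_n(\psi_i)|\le\log\sum_{i\le N}E\big(e^{Z_n(\psi_i)}+e^{-Z_n(\psi_i)}\big)\le C_2+\log(2N). \tag{A.3}$$

For $|\theta|<1$, obtain $\theta[j]$ by rounding each coordinate towards zero to a multiple of $2^{-j}$. Then $\theta[j+1]$ takes at most $2^{(j+2)m}$ values, determines $\theta[j]$, and is within $2^{-j}$ of it. After scaling, (A.3) shows that

$$V_j=\max_{|\theta|<1}\big|Z_n(\phi_{\theta[j+1]}-\phi_{\theta[j]})\big|\quad\text{satisfies}\quad EV_j\le C_3(j+1)2^{-j\varepsilon}.$$

If $|\theta|<2^{-q}$, then $\theta[q]=0$. Since $Z_n(\phi_\theta)$ is continuous in $\theta$, telescoping gives $|Z_n(\phi_\theta)-Z_n(\phi_0)|\le\sum_{j\ge q}V_j$. By Markov's inequality, for every $\eta>0$,

$$P\big(|Z_n(\phi_{\hat\theta})-Z_n(\phi_0)|>\eta\big)\le P(|\hat\theta|\ge2^{-q})+\frac{C_3}{\eta}\sum_{j\ge q}(j+1)2^{-j\varepsilon}.$$

Let $n\to\infty$ and then $q\to\infty$. □
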